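# ARTIFICIAL IMPULSES IN DATA-DRIVEN TIGHT FRAME MODELS WITH L₁ FIDELITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Wu learn a tight frame of $m\times m$ orthogonal filters together with an estimate of the impulsive noise, and prove that their iteration converges to a stationary point. We show that even global minimization cannot give a restoration error proportional to the amplitude of the input. Minimizers may insert very large impulses into an image in order to make its patches orthogonal. For the image model with fixed parameters and inputs bounded by $B$, the worst-case window-averaged root mean square error has exact order $m$ when $B$ exceeds an explicit threshold. It stays bounded when $B$ is under the threshold. For the patch model with fixed parameters, penalty $\tau$ and patches of root mean square amplitude at most $A$, every stationary point has error at most $\tau A^2/2+2A$. We construct images on which all global minimizers attain this bound asymptotically, provided $1\ll A\ll m^{1/3}/\log^{2/3}m$. When the patch model is weighted as the image model, artificial impulses appear in the patchwise noise estimates of every finely sampled $C^1$ image that is nondegenerate and has large enough amplitude. All lower bounds are asymptotic in $m$.

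*Mathematics subject classification:* 68U10, 94A08, 42C15.

*Key words:* Tight frame, Impulsive noise, Data-driven, Worst-case error, Naimark complement.

## 1. Introduction

A basic requirement on a denoising method is that its error be no larger, up to a constant, than the image itself. The data-driven tight frame method of Cai et al. [3], whose convergence was studied in [1], has this property, because thresholding in a tight frame cannot increase the norm. So does TV-L₁ denoising [11], whose minimizers stay within the range of the data.

Chen and Wu [4] combined these two ideas. Their model contains sparse coefficients, orthogonal filters and a noise variable penalized in L₁. They solve a patch version by proximal alternating minimization and prove convergence to a stationary point. It is natural to hope for an error bound as well, at least for global minimizers.

Related guarantees, such as [12] for unitary transform learning and [6] for dictionary learning with outliers, are local and assume a generating dictionary. Studer et al. [15] showed that a fixed dictionary should be incoherent with the spikes if sparse corruptions are to be removed. Batenkov et al. [2] studied signals all of whose overlapping patches are sparse, including periodic ones. As far as we know, no worst-case restoration bound has been published for the model of [4].

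In this paper we determine the worst case. Adding a spike to each patch is cheap in L₁, and it can make different patches orthogonal. They can then serve as the filters, so that each patch needs only one coefficient. Our results are as follows.

- For the image model, the worst-case window-averaged error on inputs bounded by $B$ jumps from $O(1)$ to $\Theta(m)$ at an explicit value of $B$. The examples are binary, and may carry arbitrary impulsive noise of small fixed density within the same range (Theorem 3.1).
- For the patch relaxation of the image model, every $C^1$ image satisfying an amplitude condition and a linear independence condition receives patchwise noise estimates of mean norm $\Theta(m^{1/3})$, although it contains no noise (Theorem 3.2).
- For the patch model as implemented in [4], the worst-case error is $(1/2+o(1))\tau A^2$ when the patch amplitude satisfies $1\ll A\ll m^{1/3}/\log^{2/3}m$. On the same images a fixed DCT frame has error at most $A$ (Theorem 4.1 and Section 5).

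The lower bounds concern global and nearly global minimizers as $m\to\infty$, with periodic boundary conditions and all overlapping patches. We do not claim that the iteration of [4] reaches such points from its DCT or Haar initialization.

Two devices in our constructions are classical: the Naimark complement of a frame [7], and the addition of a carrier in quadrature to obtain constant modulus, as in narrow-band phase modulation. The main work is to show that no competitor without large impulses does as well.

Section 2 fixes the notation and proves the upper bounds. Section 3 treats the image model and its relaxation, and Section 4 treats the patch model. Consequences are drawn in Section 5, followed by concluding remarks in Section 6. The cited tools are stated in the appendix.

## 2. A Brief Review of the Models and Some A Priori Bounds

An image is a real function on $\mathbb Z_M^2$, where $M$ is a multiple of $m$. Put $N=M^2$ and $n=m^2$. Functions on $\mathbb Z_m^2$ are identified with $m$-periodic images, and $\delta$ is the indicator of the pixels congruent to $0$ modulo $m$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $X_l$ is the $l$-th column of $X$, and $\operatorname{avg}$ is the mean over $l\in\mathbb Z_M^2$.

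The patch operator of [4, (3.4)] is
$$(\mathcal Pg)_{xl}=g(l+x)/m,\qquad x\in\{0,\dots,m-1\}^2,\quad l\in\mathbb Z_M^2 .$$
It satisfies
$$\mathcal P^{\mathrm T}\mathcal P=I,\qquad \|\mathcal Pf\|_1=m\|f\|_1,\qquad \|\mathcal P^{\mathrm T}F\|_1\le\|F\|_1/m. \tag{2.1}$$
The tight frames used in [3, 4] are $W=D^{\mathrm T}\mathcal P$, where $D$ is an orthogonal $n\times n$ matrix. We call its columns $d_j$ filters. For an input $g$, let $G=\mathcal Pg$ and
$$L_\mu(C,D,F)=\mu\|F\|_1+\tau\|R\|^2+\lambda\|C\|_0,\qquad U=DC,\quad R=G-F-U .$$
This is a sum over columns, and we call its $l$-th term the *cost* of column $l$. We consider three problems.

**(I)** The *image model* [4, (3.2)–(3.3)]: minimize $L_{1/m}$ subject to $F=\mathcal Pf$ for an image $f$.

**(P)** The *patch model* [4, (3.5)]: minimize $L_1$ with $F$ unrestricted.

**(R)** The *relaxation* of (I): minimize $L_{1/m}$ with $F$ unrestricted. This is (P) with parameters $m\tau$ and $m\lambda$.

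Minimizers exist by coercivity and lower semi-continuity. The restored image [4, (5.1)] is
$$\tilde u=W^{\mathrm T}T_{\tilde\lambda}\big(W(g-\tilde f)\big),\qquad \tilde f=\mathcal P^{\mathrm T}F, \tag{2.2}$$
where $T_{\tilde\lambda}$ is hard thresholding. The positive parameters $\lambda,\tau,\tilde\lambda$ are fixed throughout. Errors are measured by
$$\mathcal E(v)=\operatorname{avg}\|(\mathcal Pv)_l\|\ \le\ \operatorname{rms}(v)=\|v\|/\sqrt N .$$
Thus $\mathcal E(v)$ is the root mean square of $v$ in an $m\times m$ window, averaged over all windows.

We also need the Huber function
$$\phi(t)=\min_s\{|s|+\tau(t-s)^2\}=\begin{cases}\tau t^2,&|t|\le 1/(2\tau),\\ |t|-1/(4\tau),&\text{otherwise,}\end{cases}$$
and $\Phi(v)=\frac1n\sum_x\phi(mv_x)$ for $v\in\mathbb R^n$. By definition,
$$\|F_l\|_1/m+\tau\|R_l\|^2\ge\Phi(G_l-U_l), \tag{2.3}$$
with equality exactly when $F_l$ is the soft thresholding of $G_l-U_l$ at level $1/(2\tau m)$.

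**Proposition 2.1.**

1. *If $\|g\|_\infty\le B$, every minimizer of (I) has $L_{1/m}\le N\phi(B)$ and $\mathcal E(f)\le m\phi(B)$. If also $\phi(B)<\lambda$, then $\|f\|_\infty\le B$.*
2. *At every feasible point of (I), $\|\tilde u-(g-f)\|^2\le\max\{\tilde\lambda^2/\lambda,1/\tau\}\,L_{1/m}$.*
3. *If $\|G_l\|\le A$ for all $l$, every stationary point of (P) has $\|F_l\|_1\le\tau A^2/2$ for all $l$, and $\operatorname{rms}(\tilde u-g)\le\tau A^2/2+2A$.*

*Proof.* For Part 1, take $C=0$ and obtain $f$ by soft thresholding $g$. This gives the value $\sum_l\Phi(G_l)\le N\phi(B)$, and $\mathcal E(f)\le\|F\|_1/N\le mL_{1/m}/N$. If $\phi(B)<\lambda$, a column with $C_l\ne0$ costs more than $\Phi(G_l)$. By (2.3), every minimizer then has the $C$ and $f$ just described.

For Part 2, let $y$ be an entry of $W(g-f)$ and $c$ the corresponding entry of $C$. The quantity $|T_{\tilde\lambda}(y)-y|^2$ is at most $\tilde\lambda^2$ if $c\ne0$, and at most $(y-c)^2$ if $c=0$. Now sum and use $W^{\mathrm T}W=I$.

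For Part 3, stationarity in $C$ says that $D^{\mathrm T}R$ vanishes on the support of $C$, so $\langle R_l,U_l\rangle=0$. Stationarity in $F$ says that $2\tau R_l\in\partial\|F_l\|_1$. Hence
$$\|F_l\|_1=2\tau\langle R_l,F_l\rangle=2\tau\big(\langle R_l,G_l\rangle-\|R_l\|^2\big)\le\tau A^2/2 .$$
The last claim follows from $\|\tilde u\|\le\|g-\tilde f\|\le\|G\|+\|F\|$. $\square$

## 3. The Image Model and Its Relaxation

### 3.1. A lower bound for codes with one coefficient

The next lemma says that many distinct but correlated patches can each be coded with one coefficient only if the noise variable is large.

**Lemma 3.1.** *Let $\|g\|_\infty\le B$, and suppose that the following hold with positive numbers $\gamma,\beta,\rho,\theta,r$.*

*(a) $\Phi(G_l)\ge\lambda+\gamma$ for all $l$.*

*(b) Some subspace $V\subset\mathbb R^n$ of dimension at most $\rho$ contains, for each $l$, a vector $y_l$ with $\|y_l\|_\infty\le1/m$ and $\langle y_l,G_l\rangle\ge\beta$.*

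*(c) For each $l$, at most $\theta N$ columns of $G$ lie within distance $r$ of the line $\mathbb RG_l$.*

*Then every column costs at least $\lambda$ in $L_{1/m}$. Moreover, there is $c_0>0$, depending only on $\lambda,\tau,B,\gamma,\beta$, with the following property. If $L_{1/m}\le(\lambda+\varepsilon)N$ and $0<\varepsilon\le c_0\min\{1,r^2\}$, then at least $N/2$ columns satisfy*
$$\|C_l\|_0=1,\qquad\|F_l\|_1\le4m\varepsilon,\qquad\|F_l\|\ge\frac{\beta}{4\sqrt{\rho\theta}}-B-1 .$$

*Proof.* The function $\phi$ is even and convex, and $\phi(t)/t^2$ is nonincreasing for $t>0$. Therefore $\Phi(v-\alpha w)\le2\Phi(v)+2\Phi(w)$ for $|\alpha|\le1$. Also, $\Phi(v)\ge\tau_B\|v\|^2$ whenever $\|v\|_\infty\le2B/m$, where $\tau_B=\phi(2B)/(4B^2)$. Choose $c_0$ such that
$$4c_0<\min\{\gamma,\lambda,\tau\},\qquad16c_0\le\tau_B,\qquad4c_0+\sqrt{4c_0/\tau}\le\beta/2 .$$

By (a) and (2.3), a column with $\|C_l\|_0\ne1$ costs at least $\lambda+\min\{\gamma,\lambda\}$. This gives the first claim. Call a column *good* if it costs at most $\lambda+4\varepsilon$. At least $3N/4$ columns are good, and each of them has
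$$\|C_l\|_0=1,\qquad\|F_l\|_1/m+\tau\|R_l\|^2\le4\varepsilon .$$

Among the good columns using a given filter, let $l$ have the coefficient of largest modulus. Any other such column $l'$ has $U_{l'}=\alpha U_l$ with $|\alpha|\le1$. Thus
$$\tau_B\|G_{l'}-\alpha G_l\|^2\le\Phi\big((G_{l'}-U_{l'})-\alpha(G_l-U_l)\big)\le16\varepsilon\le\tau_Br^2 .$$
By (c), each filter serves at most $\theta N$ good columns.

Since $\|y_l\|\le1$, a good column also satisfies
$$\langle y_l,U_l\rangle\ge\beta-\|F_l\|_1/m-\|R_l\|\ge\beta/2 .$$
Let $\Pi$ be the orthogonal projection onto $V$, and put $K=\beta/(4\sqrt{\rho\theta})$. If a good column with $\|U_l\|<K$ uses $d_j$, then $\|\Pi d_j\|^2\ge4\rho\theta$. As $\sum_j\|\Pi d_j\|^2\le\rho$, there are at most $1/(4\theta)$ such filters, and they serve at most $N/4$ good columns. Hence at least $N/2$ good columns have $\|U_l\|\ge K$. We finish by using $\|G_l\|\le B$ and $\|R_l\|\le1$. $\square$

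### 3.2. The worst-case error of the image model

**Theorem 3.1.** *Fix $B>0$. The following hold uniformly in $M$.*

1. *If a clean image $u$ and the input $g$ take values in $[-B,B]$, every minimizer of (I) has $\mathcal E(\tilde u-u)\le m\phi(B)+O(1)$. If $\phi(B)<\lambda$, then $\mathcal E(\tilde u-u)=O(1)$.*
2. *If $\phi(B)>\lambda$, there is $c>0$ such that, for every large $m$, some image $u$ with values $\pm B$ has the following property. Let $g$ take values in $[-B,B]$ and differ from $u$ in at most $cN$ pixels. Then every feasible point of (I) whose value is within $cN$ of the minimum satisfies*
$$\mathcal E(\tilde u-u)\ge cm .$$

*Proof.* Part 1 follows from Proposition 2.1. We prove Part 2 in three steps. On $\mathbb Z_m^2$ we use the transform $\hat v(\omega)=\frac1n\sum_xv(x)e^{-2\pi i\omega\cdot x/m}$, so that $\operatorname{rms}(v)^2=\sum_\omega|\hat v(\omega)|^2$.

*Step 1: the image.* Let $q$ be a power of two, to be fixed later, and let $m>2q$. With the signs $\sigma_k$ of Theorem A.1, put
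$$\psi(x)=\frac1{\sqrt{2q}}\sum_{k=1}^q\sigma_k\sin\frac{2\pi kx_1}{m}.$$
Then $\psi$ is odd, $|\psi|\le1$, $\operatorname{rms}(\psi)^2=1/4$ and $|\hat\psi|\le(8q)^{-1/2}$. Independently for each pair $\{x,-x\}$ with $x\ne-x$, choose a sign $\xi(x)$ with mean $\psi(x)$, and set $\xi(-x)=-\xi(x)$. At the remaining points, of which there are at most four, put $\xi=0$.

Consider the quantities
$$\hat\xi(\omega),\qquad a(t)=\frac1n\sum_x\xi(x)\xi(x+t)\quad(t\ne0),\qquad\frac1n\sum_x\xi(x)\psi(x).$$
The first is purely imaginary and has mean $\hat\psi(\omega)$. The third has mean $1/4$. The second has mean at most $1/4+8/n$ in modulus, since its two factors are independent except for at most four values of $x$. Changing one random sign changes each quantity by at most $8/n$. By Theorem A.2 and a union bound, for large $m$ we can fix $\xi$ with
$$|\hat\xi|\le q^{-1/2},\qquad|a(t)|\le\frac13\quad(t\ne0),\qquad\frac1n\sum_x\xi(x)\psi(x)\ge\frac15 .$$

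Let $u$ be $B\xi$ with its zeros replaced by $B$. Its patches have norm $B$. Two patches at positions not congruent modulo $m$ have inner product at most $B^2(1/3+8/n)\le B^2/2$ in modulus. Hence the input $u$ satisfies Lemma 3.1 with
$$\gamma=\phi(B)-\lambda,\quad y_l=(\mathcal P\psi)_l,\quad\beta=B/5,\quad\rho=2q,\quad r=B/2,\quad\theta=1/n .$$
Put $\varepsilon=c_0\min\{1,B^2/4\}$. This number does not depend on $q$.

*Step 2: a competitor.* Let $h=Bq^{-1/3}$, and define a real image $v$ by
$$\hat v=B\hat\xi+\sqrt{h^2-B^2|\hat\xi|^2}.$$
Since $\hat\xi$ is purely imaginary, $|\hat v|=h$ everywhere. The $n$ cyclic shifts of $v$ are therefore orthogonal. Taking their normalizations as the filters gives $\mathcal Pv=DC$ with $\|C\|_0=N$.

Write $v=B\xi+hn\delta-w$. Then $0\le\hat w\le B^2|\hat\xi|^2/h$, so
$$\operatorname{rms}(w)^2\le B^4/(qh^2)=B^2q^{-1/3}.$$
For the input $u$, take $f=u-B\xi-hn\delta$. Then $R=\mathcal Pw$ and
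$$L_{1/m}/N\le\lambda+(B+\tau B^2)q^{-1/3}+4B/n .$$
Fix $q$ so that the right side is at most $\lambda+\varepsilon/2$ for large $m$.

*Step 3: nearly optimal points.* The substitution $f'=f-(g-u)$ is a bijection between feasible points for the inputs $g$ and $u$. It preserves $\tilde u$ and changes the objective by at most $2BcN$. If $(4B+1)c\le\varepsilon/2$, a point as in the statement thus gives a point for $u$ of value at most $(\lambda+\varepsilon)N$. Lemma 3.1 yields
$$\mathcal E(f')\ge\frac12\Big(\frac{Bm}{20\sqrt{2q}}-B-1\Big).$$
By Part 2 of Proposition 2.1, $\mathcal E(\tilde u-u+f')=O(1)$. The result follows when $c$ is small enough. $\square$

### 3.3. Smooth images

In the relaxation (R), no special texture is needed. The next theorem concerns $F$ before the averaging in (2.2).

**Theorem 3.2.** *Let $u$ be a $C^1$ function on $\mathbb R^2/k\mathbb Z^2$, where $k$ is a positive integer. Suppose that on every unit square $z+[0,1]^2$ the integral of $\phi(u)$ exceeds $\lambda$, and the functions $u,\partial_1u,\partial_2u$ are linearly independent. Let $M=km$ and $g(x)=u(x/m)$. As $m\to\infty$, the minimum of (R) is $(\lambda+\Theta(m^{-2/3}))N$, and every minimizer satisfies:*

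1. *all but $O(m^{-2/3}N)$ patches use exactly one filter;*
2. *$\operatorname{avg}\|F_l\|=\Theta(m^{1/3})$;*
3. *at least half of the patches contain an impulse of height $m\|F_l\|_\infty=\Theta(m^{4/3})$.*

*Proof.* Constants may depend on $u$. Let $B=\|u\|_\infty$ and $S(z)=u(z+\cdot)\in L^2([0,1]^2)$. Identify $G_l$ isometrically with the step function having the values $g(l+x)$ on the cells of side $1/m$. This function is uniformly within $O(1/m)$ of $S(l/m)$. By compactness, condition (a) of Lemma 3.1 holds with a fixed $\gamma$, and the norms $\|G_l\|$ are bounded away from zero.

Since $u$ is Lipschitz, for each $r\in[m^{-1/3},1]$ there are $O(r^{-2})$ patches forming an $r$-net of all patches. Take a small fixed $r$, and let $y_l$ be the net point nearest to $G_l$, divided by $B$. This gives (b) with fixed $\rho$ and $\beta$.

By linear independence, $z\mapsto S(z)/\|S(z)\|$ is a $C^1$ map with injective derivative. The torus is therefore covered by finitely many discs on which this map is bi-Lipschitz. If $r\ge1/m$ and $G_{l'}$ is within $r$ of $\mathbb RG_l$, the value of the map at $l'/m$ is within $O(r)$ of $\pm G_l/\|G_l\|$. This confines $l'/m$ to $O(1)$ sets of diameter $O(r)$. Hence (c) holds with $\theta=O(r^2)$.

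We now build a competitor by a Naimark complement. Take an $m^{-1/3}$-net of $J=O(m^{2/3})$ patches. Delete their first $J$ entries to obtain a matrix $\Gamma\in\mathbb R^{(n-J)\times J}$, and put $h=B\sqrt{2J}$. The absolute column sums of $\Gamma^{\mathrm T}\Gamma/h^2$ are at most $1/2$. The binomial series therefore defines a symmetric matrix
$$X=h\,(I-\Gamma^{\mathrm T}\Gamma/h^2)^{1/2}$$
with $\|X_j\|_1\le2h$. The columns of $h^{-1}\binom X\Gamma$ are orthonormal, and we complete them to $D$. If the $j$-th net point is nearest to $G_l$, take
$$U_l=\binom{X_j}{\Gamma_j},\qquad F_l=-\binom{X_j}{0}.$$
Then $\|R_l\|\le m^{-1/3}+B\sqrt J/m$, and each column costs $\lambda+O(m^{-2/3})$.

Apply Lemma 3.1 to a minimizer, with $\varepsilon$ a large constant times $m^{-2/3}$ and $r=\sqrt{\varepsilon/c_0}$. At least half of the columns have one coefficient and have both $\|F_l\|$ and $\|F_l\|_1$ of order $m^{1/3}$. Since every column costs at least $\lambda$, this gives the lower bound on the minimum. It also gives the lower bound in Part 2. Part 3 follows from $\|F_l\|^2/\|F_l\|_1\le\|F_l\|_\infty\le\|F_l\|$.

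Part 1 holds because a column with $\|C_l\|_0\ne1$ costs at least $\lambda+\min\{\gamma,\lambda\}$. It implies $\|C\|_0\ge(1-O(m^{-2/3}))N$. Thus $\|F\|_1/m=O(m^{-2/3}N)$, which completes Part 2. $\square$

## 4. Worst-case Analysis of the Patch Model

We now show that Part 3 of Proposition 2.1 is sharp. Two new difficulties arise. Competitors may use many coefficients per patch, and impulses placed inconsistently in overlapping patches could disappear on averaging. A random set of frequencies overcomes both. All limits are taken as $m\to\infty$, uniformly in $M$.

For $\Omega=-\Omega\subset\mathbb Z_m^2$, let $P$ be the orthogonal projection of $\mathbb R^n$ onto the functions with spectrum in $\Omega$. Its entries are
$$P_{xy}=\frac1n\sum_{\omega\in\Omega}\cos\frac{2\pi\omega\cdot(x-y)}m,$$
and its diagonal entries equal $\kappa=|\Omega|/n$.

**Lemma 4.1.** *Let $\kappa_0\to0$ and $h\ge1$ satisfy $h\log^4n=o(\kappa_0^2n)$. For large $m$ there are a set $\Omega=-\Omega$ not containing $0$ and a positive integer $s$ such that:*

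1. *$\kappa_0\le\kappa\le(1+o(1))\kappa_0$ and $h=o(\kappa s)$;*
2. *$|P_{xy}|=O(\sqrt{\kappa\log m}/m)$ for $x\ne y$, with an absolute constant;*
3. *$\|Pv\|^2\le(1+o(1))\,\kappa\,(1+\|v\|_0/s)\|v\|^2$, uniformly in $v\in\mathbb R^n$.*

*Proof.* Let $\eta\to0$, and put $r=\lceil(1+\eta)\kappa_0n/2\rceil$ and $s=\lfloor\eta^2r/(K_0\log^4n)\rfloor$, with $K_0$ from Theorem A.3. If $\eta$ decreases slowly enough, then $\kappa_0=o(\eta)$ and $h=o(\kappa_0s)$. Draw $\omega_1,\dots,\omega_r$ independently and uniformly, and let $\Omega=\{\pm\omega_1,\dots,\pm\omega_r\}$. Each event below has probability tending to one.

For Part 1, the expectation of $2r-|\Omega|$ is $O(r^2/n)=o(\eta r)$, so Markov's inequality gives $|\Omega|\ge\kappa_0n$. Also $0\notin\Omega$, since $r=o(n)$.

For Part 2, all but at most four frequencies have the same probability of belonging to $\Omega$. Hence $nP_{xy}$ has mean at most $4$ in modulus. Changing one $\omega_i$ changes it by at most $4$. Apply Theorem A.2 and a union bound over $x-y$.

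For Part 3, Theorem A.3 gives $\|Pv\|^2\le(1+\eta)(2r/n)\|v\|^2$ for all real $s$-sparse $v$. Split a general $v$ into at most $1+\|v\|_0/s$ such vectors with disjoint supports, and use the Cauchy–Schwarz inequality. $\square$

Let $e_l=m(\mathcal P\delta)_l$. This is the coordinate vector at the position $x\equiv-l$ modulo $m$. For any $C$ and any orthogonal $D$, define
$$b_l=\frac{|\langle U_l,Pe_l\rangle|}{\kappa\|U_l\|},$$
with $b_l=0$ if $U_l=0$. The following bound holds for all frames at once.

**Lemma 4.2.** *In the setting of Lemma 4.1, if $\|C\|_0=O(hN)$, then $\operatorname{avg}b_l^2\le1+o(1)$.*

*Proof.* Partition the positions $l$ into $m\times m$ blocks. In one block $\Lambda$, the vectors $e_l$ form the standard basis. Rescale each $C_l$ to a vector $C_l'$ of norm $b_l$ with $\langle DC_l',Pe_l\rangle=\kappa b_l^2$. Put $v_j=\sum_{l\in\Lambda}C'_{jl}e_l$ and $\Sigma=\sum_{l\in\Lambda}b_l^2=\sum_j\|v_j\|^2$. By Lemma 4.1 and the Cauchy–Schwarz inequality,
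$$\kappa\Sigma=\sum_j\langle Pd_j,Pv_j\rangle\le\Big[(1+o(1))\kappa\sum_j\|Pd_j\|^2\Big(1+\frac{\|v_j\|_0}s\Big)\Big]^{1/2}\Sigma^{1/2}.$$
Since $\sum_j\|Pd_j\|^2=\kappa n$ and $\|Pd_j\|\le1$, we obtain
$$\Sigma\le(1+o(1))\Big(n+\frac1{\kappa s}\sum_{l\in\Lambda}\|C_l\|_0\Big).$$
Sum over the blocks and use $h=o(\kappa s)$. $\square$

We can now identify the noise estimate of every nearly optimal point.

**Theorem 4.1.** *Let $A,h>0$ and $g_0\ge0$ depend on $m$ and satisfy*
$$A+g_0=o(h),\qquad h\le\tau A^2/2,\qquad h^5\log^4m=o(A^4m^2). \tag{4.1}$$
*For large $m$ there is an $m$-periodic image $g$ such that the patches of $g-g_0$ have norm at most $A$, $\|g-g_0\|_\infty=O(A\sqrt{\log m})$ with an absolute constant, and the following holds. Any points of (P) whose values are within $o(hN)$ of the minimum satisfy*
$$\|\tilde f+mh\delta\|_1=o(\|mh\delta\|_1),\qquad\mathcal E(\tilde u-g)\ge(1-o(1))h .$$

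*Proof.* *Step 1: the image.* By (4.1), both $A$ and $h$ tend to infinity. Write $h=2z_0(1-z_0)\tau A^2$ with $0<z_0\le1/2$, and put $\kappa_0=(4\tau Az_0)^{-2}$. Then $\kappa_0$ has order $A^2/h^2$, so Lemma 4.1 applies. Let $z=(4\tau A\sqrt\kappa)^{-1}$, which is at most $1/2$. After changing $h$ by a factor $1+o(1)$, we may assume
$$h=2z(1-z)\tau A^2,\qquad\text{so that}\qquad\sqrt\kappa\,h=\frac{(1-z)A}2 . \tag{4.2}$$

Let $\iota\in\mathbb R^n$ have all entries equal to $1/m$, and define
$$q_l=\frac{\kappa e_l-Pe_l}{\sqrt\kappa},\qquad G_l=Aq_l+g_0\iota .$$
Since $P$ commutes with cyclic shifts, the $G_l$ are the patches of an $m$-periodic image $g$. We have $P\iota=0$ and
$$\|q_l\|^2=1-\kappa,\qquad\langle q_l,\iota\rangle\ge0,\qquad\|q_l\|_\infty=O(\sqrt{\log m}/m)=o(\sqrt\kappa). \tag{4.3}$$
This gives the stated bounds on $g$.

*Step 2: a competitor.* The matrix $I-2P$ is orthogonal, with columns
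$$t_l=(I-2P)e_l=(1-2\kappa)e_l+2\sqrt\kappa\,q_l .$$
Let $H$ be the reflection exchanging $t_0$ and $\iota$, and take $D=H(I-2P)$. Since $\langle t_l,\iota\rangle=1/m$, we have $\|Ht_l-t_l\|\le2/m$ for $l\not\equiv0$. For these $l$, put
$$U_l=hHt_l+g_0\iota,\qquad F_l=-h(1-2\kappa)e_l .$$
This uses at most two coefficients, and (4.2) gives $\|R_l\|\le zA+2h/m$. For the $N/n$ positions $l\equiv0$, put $U_l=G_l$ and $F_l=0$. The average cost is at most $3\lambda+h+\tau(zA+2h/m)^2$. Here $4\tau zA/m=(\kappa n)^{-1/2}\to0$ and $h=o(n)$. Therefore
$$\min L_1\le(J^*+o(1))hN,\qquad J^*=1+\frac z{2(1-z)}\le\frac32 . \tag{4.4}$$

*Step 3: an inequality for each column.* Consider a nearly optimal point. Suppressing the index $l$, write
$$x=\frac{\|F_l\|_1}h,\quad a=-\frac{\langle F_l,e_l\rangle}h,\quad y=\frac{\|R_l\|}A,\quad b=b_l,\quad J=x+\frac{y^2}{2z(1-z)} .$$
Then $|a|\le x$, and the column costs $hJ+\lambda\|C_l\|_0$. By (4.4) and Lemma 4.2,
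$$\operatorname{avg}J\le J^*+o(1),\qquad\|C\|_0=O(hN),\qquad\operatorname{avg}b^2\le1+o(1). \tag{4.5}$$
In particular, $\operatorname{avg}x$ and $\operatorname{avg}y$ are bounded.

By (4.3) and the definition of $b$,
$$Ay\ge\langle q_l,R_l\rangle\ge A(1-\kappa)-o(\sqrt\kappa)\,hx-\sqrt\kappa\,\big(\langle e_l,U_l\rangle+b\|U_l\|\big).$$
Moreover, $\|U_l+F_l\|\le\|G_l\|+\|R_l\|\le o(h)(1+y)$. Using (4.2), we obtain
$$y\ge1-\frac{1-z}2(a+bx)-(1+b)\zeta, \tag{4.6}$$
where $0\le\zeta=o(1)(1+x+y)$ uniformly in $l$. Thus $\operatorname{avg}\zeta\to0$.

Put $w=2/(1+b)\in(0,2]$. Expand $y^2=(y-zw)^2+2zwy-z^2w^2$ and apply (4.6) to the middle term. Since $z\le1/2$, this gives
$$J\ge\frac{x-a}{1+b}+2(y-zw)^2+\frac{2w-zw^2}{2(1-z)}-4\zeta .$$
A direct computation shows that
$$2w-zw^2-(2-z)-(1-z)(1-b)=\frac{(1-b)^2}{1+b}\Big(1-\frac{z(w+2)}2\Big)\ge0 .$$
As $J^*=(2-z)/(2(1-z))$, it follows that
$$J-J^*\ge\frac{x-a}{1+b}+2(y-zw)^2+\frac{(1-b)^2}4+\frac{1-b^2}4-4\zeta . \tag{4.7}$$

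*Step 4: locating the impulses.* Regard $l$ as uniformly random. The first three terms on the right of (4.7) are nonnegative, so by (4.5) their averages tend to zero. Hence $b-1$, $x-a$ and $y-z$ tend to zero in probability. Since $\operatorname{avg}x$ is bounded, (4.6) now shows that $(1-x)_+\to0$ in probability.

On the other hand, $y^2\ge2zy-z^2$ and $\operatorname{avg}y\ge z-o(1)$. Thus
$$\operatorname{avg}x\le\operatorname{avg}J-\operatorname{avg}\frac{2y-z}{2(1-z)}\le1+o(1).$$
Consequently $\operatorname{avg}|x-1|\to0$. As $0\le x-a\le2x$, we also get $\operatorname{avg}|a-1|\to0$. Since $\|F_l+he_l\|_1=h(x-|a|+|1-a|)$, we conclude that
$$\operatorname{avg}\|F_l+he_l\|_1=o(h),\qquad\operatorname{avg}\|U_l-he_l\|=o(h). \tag{4.8}$$
By (2.1), $\|\tilde f+mh\delta\|_1=o(hN/m)$. This is the first claim, because $\|mh\delta\|_1=hN/m$.

*Step 5: the restored image.* Let $Y=\mathcal P(g-\tilde f)$ and $Y'=D\,T_{\tilde\lambda}(D^{\mathrm T}Y)$, so that $\tilde u=\mathcal P^{\mathrm T}Y'$. The first claim, (2.1) and $\mathcal E(g)=o(h)$ give $\operatorname{avg}\|Y_l-he_l\|=o(h)$. As in Part 2 of Proposition 2.1,
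$$\|Y_l'-Y_l\|\le\tilde\lambda\|C_l\|_0^{1/2}+\|Y_l-U_l\| .$$
By (4.5) and (4.8), the average of the right side is $o(h)$. Hence
$$\mathcal E(\tilde u)\ge\frac1N\langle\mathcal P\tilde u,m\mathcal P\delta\rangle=\frac1N\langle Y',m\mathcal P\delta\rangle=\operatorname{avg}\langle Y_l',e_l\rangle=(1+o(1))h .$$
Subtracting $\mathcal E(g)=o(h)$ completes the proof. $\square$

## 5. Consequences and Comparisons

Take $h=\tau A^2/2$ and $g_0=0$ in Theorem 4.1. Together with Part 3 of Proposition 2.1, this gives the sharp constant.

**Corollary 5.1.** *Let $A\to\infty$ with $A^6\log^4m=o(m^2)$. Over images whose patches have norm at most $A$, the supremum of $\operatorname{rms}(\tilde u-g)$ for (P) is $(1/2+o(1))\tau A^2$. This holds whether one selects the worst stationary point or the best global minimizer for each image.*

The loss is caused by learning the frame. On the images constructed for Corollary 5.1, freeze $D$ to be the DCT, whose entries are at most $2/m$ in modulus, and minimize over $C$ and $F$. Each column then costs at most $\tau A^2$, so $\|C_l\|_0$ and $\|U_l\|$ are $O(A^2)$. Hence $\|U_l\|_\infty=O(A^3/m)=o(1)$, and also $\|G_l\|_\infty=o(1)$. Since $F$ is the soft thresholding of $G-U$ at level $1/(2\tau)$, we get $F=0$ for large $m$. Thus $\operatorname{rms}(\tilde u-g)\le A$.

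One may instead omit the factor $1/m$ in the patch matrix. This amounts to applying (P) and (2.2) to $mg$ and dividing the result by $m$. The error is then unbounded even for nonnegative images in a fixed range.

**Corollary 5.2.** *Fix $B>0$. For large $m$ there is an image with values in $[0,B]$ on which every minimizer of this unnormalized model has $\mathcal E(\tilde u-g)\ge m^{1/5}/\log^2m$.*

*Proof.* Apply Theorem 4.1 with $g_0=mB/2$, $h=2m^{6/5}/\log^2m$ and $A=cm/\sqrt{\log m}$ for a small constant $c>0$. Then divide the image by $m$. $\square$

Finally, genuine impulsive noise of any fixed level does not prevent the phenomenon.

**Corollary 5.3.** *Fix $0<p<1$. For large $m$ there is an $m$-periodic image $u$ with $B=\|u\|_\infty=O(m^{1/4}\sqrt{\log m})$ and the following property. Replace each pixel independently, with probability $p$, by a uniform value from $\{-B,B\}$, or by a uniform value from $[-B,B]$. With probability tending to one as $M\to\infty$, every minimizer of (P) for the corrupted image satisfies*
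$$\mathcal E(\tilde u-u)\ge(\tau/2-o(1))\,m^{1/2}.$$

*Proof.* Take $g$ from Theorem 4.1 with $A=m^{1/4}$, $h=\tau A^2/2$ and $g_0=0$. Put $u=g/(1-p)$, so that the corrupted image $g'$ has expectation $g$. Each column of $\Delta=\mathcal P(g'-g)$ has independent centered entries bounded by $2B/m$. For a unit vector $d$, the fourth moment of $\langle d,\Delta_l\rangle$ is therefore at most $3(2B/m)^4$.

Each column is independent of all but at most $4n$ others. Apply Chebyshev's inequality to the $n^4$ empirical fourth-order moments of the entries. With probability tending to one as $M\to\infty$,
$$\operatorname{avg}\langle d,\Delta_l\rangle^4\le4(2B/m)^4\qquad\text{for all unit vectors }d .$$

The objectives for $g'$ and $g$ differ by a constant minus $2\tau\langle\Delta,F+DC\rangle$. At a minimizer of either one, each column costs at most $\tau B^2$. So $\|F_l\|_1$, $\|C_l\|_0$ and $\|C_l\|$ are $O(B^2)$. Thus $|\langle\Delta,F\rangle|=O(NB^3/m)$, and Hölder's inequality gives
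$$|\langle D^{\mathrm T}\Delta,C\rangle|\le\big(4nN(2B/m)^4\big)^{1/4}\|C\|_0^{1/4}\|C\|=O(NB^{7/2}m^{-1/2}).$$
Both bounds are $o(hN)$. A minimizer for $g'$ is therefore within $o(hN)$ of optimal for $g$, and so satisfies (4.5) and (4.8). Step 5 of Theorem 4.1 applies with $g'$ in place of $g$, since $\mathcal E(g')\le B=o(h)$. Finally, $\mathcal E(u)=o(h)$. $\square$

## 6. Conclusion

When orthogonal filters and an L₁ noise variable are learned together, the noise variable can be spent on making the patches orthogonal. For large patches, this determines the worst-case order of the window-averaged error in the image model. It also determines the worst-case constant in the patch model, within the amplitude range of Corollary 5.1. In that range, replacing the stationary points of [4] by global minimizers does not improve the leading term of the worst-case error.

A stability guarantee therefore needs further assumptions or a change of model. For images in $[-B,B]$, the constraint $\|F\|_\infty\le2B/m$ is enough: it admits the true noise and gives $\operatorname{rms}(\tilde u-u)\le4B$ at every feasible point. It remains open whether the exponent $1/5$ in Corollary 5.2 is optimal, and whether the iteration of [4] can create such impulses from a DCT initialization.

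## A. Flat Polynomials, Concentration and Restricted Isometries

**Theorem A.1** (Rudin–Shapiro [14]). *If $q$ is a power of two, there are signs $\sigma_1,\dots,\sigma_q$ with $|\sum_k\sigma_ke^{ikt}|\le\sqrt{2q}$ for all real $t$.*

**Theorem A.2** (McDiarmid [9]). *Let $X$ be a real function of $r$ independent random variables, and suppose that changing one variable changes $X$ by at most $c$. Then $\Pr(|X-\mathbb EX|\ge t)\le2\exp(-2t^2/(rc^2))$.*

**Theorem A.3** ([5, Theorem 12.31], building on [13]). *There is an absolute constant $K_0$ with the following property. Let $0<\eta<1$ and $r\ge K_0\eta^{-2}s\log^4n$, and let $\omega_1,\dots,\omega_r$ be independent and uniform in $\mathbb Z_m^2$. With probability at least $1-n^{-\log^3n}$, every $s$-sparse vector $v$ satisfies*
$$\Big|\frac1r\sum_{j=1}^r\Big|\sum_xv_xe^{2\pi i\omega_j\cdot x/m}\Big|^2-\|v\|^2\Big|\le\eta\|v\|^2 .$$

For further background on alternating minimization for orthogonal dictionaries and on dictionary learning with L₁ fidelity, see [8] and [10].
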